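\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Var}{\operatorname{Var}}

\title{Median Optimal Treatment Regimes with Restricted Covariates:\\ Lotteries and Their Minimax Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

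\begin{document}
\maketitle

\begin{abstract}
The median optimal treatment regime of Leqi and Kennedy maximizes the average, over covariates $X$, of the conditional median outcome. They left open the case in which the regime may use only a subvector $V$ of $X$. We show that, when randomized regimes are allowed, the best $V$-specific regime can be a lottery, and we give a sharp bound on its advantage over deterministic regimes. We then determine how well it can be learned. Let $X$ and $V$ have dimensions $d>q\ge1$. Suppose that the design and the conditional outcome distribution functions are $s$-H\"older in $X$, and that the conditional value is $\beta$-H\"older in $V$ with $\beta\ge s$. Suppose also that outcome densities are Lipschitz, and that positivity conditions and a margin condition with exponent one hold. Then the minimax regret is $n^{-\rho+o(1)}$, where
\[
\rho=\min\Big\{\frac{2\beta}{3\beta+2q},\ \frac{2s}{2s+d}\Big\},
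\]
and the minimax error for the optimal value is $n^{-\min(\rho,1/2)+o(1)}$. Root-$n$ estimation of the optimal value is possible if $s>d/2$ and $\beta>2q$, and impossible if $s<d/2$ or $\beta<2q$. The lower bounds hold in a randomized trial with uniform covariates. The obstruction at $\beta=2q$ remains when both conditional medians, and the densities at these medians, are known.
\end{abstract}

\section{Introduction}\label{sec:intro}

A study often records more about its subjects than a treatment policy will be allowed to use. Some covariates are too expensive to measure in routine care, and others are legally protected. The policy must then be a function of a subvector $V$ of the covariates $X$. If the criterion is the mean outcome, this changes little. One treats when the average effect given $V$ is positive \citep{vdl2014}, and randomizing the decision never helps.

\citet{lk2021} proposed a different criterion, the Average Conditional Median Effect (ACME), which averages the median outcome within each group $X=x$. It is maximized by treating the groups whose median is larger under treatment. They derived the efficiency bound for the ACME and gave a doubly robust-style estimator that attains it when the nuisance functions have smoothness above half the dimension. They extended this to the optimal value under a margin condition. In their Sections 3.2 and 9 they pose the $V$-specific problem as open, pointing to the nonlinearity of the median.

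This paper determines how far their results extend to that problem. Among deterministic $V$-specific policies, the solution is to threshold a regression of the conditional median effect on $V$. The nonlinearity appears when the policy may randomize, since the median of a mixture is not linear in the mixing weight. We find three consequences.
\begin{itemize}
\item \emph{The optimal regime can be a lottery.} If the outcome densities between the two medians are within a factor $\Lambda$ of each other, randomization recovers at most a fraction $(\Lambda-1)/(\Lambda+1)$ of the value lost by restricting to $V$. A fair coin can attain this fraction (Section~\ref{sec:compare}).
\item \emph{The lottery is harder to learn than a threshold rule.} In the H\"older model of Assumption~\ref{as:model}, the minimax regret exponent is $\min\{2\beta/(3\beta+2q),\,2s/(2s+d)\}$. Here $s$ is the nuisance smoothness, $\beta\ge s$ is the smoothness of the conditional value, and $q<d$ are the dimensions of $V$ and $X$. Under the corresponding margin condition, the best deterministic rule can be learned with exponent at least $\min\{2\beta/(2\beta+q),\,3s/(2s+d)\}$, which is always larger.
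\item \emph{Smoothness above half the dimension no longer suffices for root-$n$ inference.} In the same model there is a second threshold, $\beta=2q$. It is present even if every nuisance function of \citet{lk2021} is known.
\end{itemize}
The lower bounds are in Section~\ref{sec:lower}, and estimators with matching exponents are in Section~\ref{sec:est}.

The closest earlier work on mixtures is \citet{kock2022}. They observe that a mixture of treatments can be optimal when the target functional is not quasi-convex, and they prove regret lower bounds of order $n^{-1/2}$ in a setting without covariates. \citet{kock2020} allow covariates and conditional quantile targets, but compete with the best single arm at each covariate value. Criteria based on the marginal outcome distribution are studied by \citet{wang2018}, \citet{ai2026} and \citet{gugg2026}, and pseudo-outcome regression for conditional quantile effects by \citet{kallus2023}. For mean effects, \citet{kennedy2024} give minimax rates when the effect is smoother than the nuisance functions, and our model is patterned on theirs. \citet{jin2025} show that a squared nuisance error is unavoidable for linear functionals of generalized regressions, including quantiles, in a structure-agnostic model. That model does not let the estimator use smoothness, so their bound does not apply to H\"older classes. We know of no earlier minimax result for $V$-specific median regimes.

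\section{Preliminaries}\label{sec:prelim}

The data are $n$ independent copies of $Z=(X,A,Y)\sim\Pb$, with treatment $A\in\{0,1\}$, real outcome $Y$, and covariates $X\in[0,1]^d$. The vector $V$ consists of the first $q$ coordinates of $X$, where $1\le q<d$. Let $g_a(x)$ be the joint density of $(X,A)$ at $(x,a)$, so that the propensity score is $\pi_a=g_a/(g_0+g_1)$. Let $F_a(y\mid x)$ and $f_a(y\mid x)$ be the distribution function and density of $Y$ given $X=x$ and $A=a$.

For $u\in[0,1]$ put $u_1=u$ and $u_0=1-u$, and define
\begin{align*}
F_u(y\mid x)&=u_0F_0(y\mid x)+u_1F_1(y\mid x),\\
m_u(x)&=\inf\{y:F_u(y\mid x)\ge1/2\},\\
f_{u,m}(x)&=F_u'(m_u(x)\mid x).
\end{align*}
At $u\in\{0,1\}$ this is the notation of \citet{lk2021}. The conditional median treatment effect is $\gamma=m_1-m_0$. The next assumption is needed only for the causal interpretation.

\begin{assumption}\label{as:causal}
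The potential outcomes satisfy $Y=Y^A$, each $Y^a$ is independent of $A$ given $X$, and $0<\pi_1(X)<1$.
\end{assumption}

\paragraph{Additional Notation}
We write $\Pb_n$ for a sample average and $\|\cdot\|$ for the $L_2(\Pb)$ norm. The H\"older norm $\|\cdot\|_{C^s}$ bounds all derivatives up to order $\lceil s\rceil-1$, together with the $(s-\lceil s\rceil+1)$-H\"older constant of those of highest order. A prime on a function of $(y,x)$ is a derivative in $y$. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the parameters $(d,q,s,\beta,L)$ of the model below.

\section{Target Policy \& Value}\label{sec:target}

\subsection{$V$-Specific Regimes}

A $V$-specific policy is a measurable function $p:[0,1]^q\to[0,1]$. It treats each subject with probability $p(V)$, using an independent coin. Under Assumption~\ref{as:causal}, the resulting outcome has distribution function $F_{p(V)}(\cdot\mid X)$ given $X$.

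\begin{definition}
The ACME of $p$ is
\[
\psi(p)=\E\{m_{p(V)}(X)\}=\E\{M(p(V),V)\},\qquad\text{where }M(u,v)=\E\{m_u(X)\mid V=v\}.
\]
We call $M$ the conditional value and $\psi^*=\sup_p\psi(p)$ the optimal value. The regret of $p$ is $\psi^*-\psi(p)$.
\end{definition}

An optimal policy chooses $p^*(v)\in\arg\max_uM(u,v)$. The best deterministic policy is $\one\{\bar\gamma(V)>0\}$, where
\[
\bar\gamma(v)=M(1,v)-M(0,v)=\E\{\gamma(X)\mid V=v\},
\]
and we write $\psi_{\rm det}$ for its value. The value of the unrestricted median optimal regime is $\psi_{\rm full}=\E\max\{m_0(X),m_1(X)\}$. Since $m_u(x)$ lies between $m_0(x)$ and $m_1(x)$,
\[
\psi_{\rm det}\le\psi^*\le\psi_{\rm full}.
\]
All three would coincide if $V=X$. This is why lotteries play no role in the unrestricted problem.

\begin{remark}\label{rem:coin}
As in the definition of \citet{lk2021}, medians are taken within the groups $X=x$, whatever the policy. One could instead split each group by the result of the coin before taking medians, which is how their data analysis scores the observed assignment. The value is then affine in $p$, and the problem reduces to the deterministic one covered by Corollary~\ref{cor:det}.
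\end{remark}

\subsection{Statistical Model}

\begin{assumption}\label{as:model}
Fix $0<s\le\beta$ and $L>0$. The distribution $\Pb$ belongs to the class $\cP$ defined by the following conditions, for $a=0,1$ and all $x$.
\begin{enumerate}
\item[(a)] $g_a\ge1/L$, $\|g_a\|_{C^s}\le L$ and $\sup_y\|F_a(y\mid\cdot)\|_{C^s}\le L$.
\item[(b)] $f_a(\cdot\mid x)$ is differentiable, with $f_a\le L$ and $|f_a'|\le L$. Also $|m_a(x)|\le1$, and $f_a(y\mid x)\ge1/L$ for $|y|\le2$.
\item[(c)] $\sup_u\|M(u,\cdot)\|_{C^\beta}\le L$.
\item[(d)] For some optimal policy $p^*$, with $r(u,v)=M(p^*(v),v)-M(u,v)$,
\[
\E\Big[\sup_{u\in[0,1]}\big\{t\,|u-p^*(V)|-r(u,V)\big\}\Big]\le Lt^2\qquad\text{for all }t>0.
\]
\end{enumerate}
\end{assumption}

Condition (b) imposes the same smoothness in $y$ as \citet{lk2021}. We require the density to be bounded below on an interval, since a lottery can place the median anywhere between $m_0$ and $m_1$. Note that (a) also includes smoothness of the covariate density.

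Condition (d) extends their margin condition, with exponent one, to lotteries. If $M$ is affine in $u$, its left side is $\E(t-|\bar\gamma(V)|)_+$, so (d) is equivalent up to constants to $\Pb(|\bar\gamma(V)|\le t)\lesssim t$. It also holds whenever $r(u,v)\ge\{u-p^*(v)\}^2/(4L)$. No higher power of $t$ is possible if $\Pb(0<p^*(V)<1)>0$. Indeed, (b) makes $\partial_uM$ Lipschitz in $u$, so $r$ grows at most quadratically around an interior maximum.

\section{Policy Comparisons}\label{sec:compare}

Consider two equally common types of subject, recorded in $X$ but independent of $V$. For the first type, $Y^1\sim N(1,\sigma^2)$ and $Y^0\sim N(-1,1)$, with $\sigma<1$. For the second type the two arms are exchanged. An equal mixture of these two normal laws has median $(1-\sigma)/(1+\sigma)$. Table~\ref{tab:ex} shows the values when $\sigma=1/9$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
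\toprule
Policy & Median, type 1 & Median, type 2 & ACME\\
\midrule
Treat all & $1$ & $-1$ & $0$\\
Treat none & $-1$ & $1$ & $0$\\
Fair coin & $0.8$ & $0.8$ & $0.8$\\
Treat type 1 only (not $V$-specific) & $1$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\caption{A coin that ignores the type obtains $80\%$ of the gain from knowing it.}\label{tab:ex}
\end{table}

The first three policies produce the same marginal outcome distribution. The coin does better because it gives half of \emph{each} group its better treatment. The next result quantifies this in general and does not use Assumption~\ref{as:model}.

\begin{proposition}\label{prop:gain}
Let $m_0(X)$ and $m_1(X)$ be integrable. Suppose that $0<f_a(y\mid x)\le\Lambda f_{1-a}(y'\mid x)$ for $a=0,1$, all $x$, and all $y,y'$ between $m_0(x)$ and $m_1(x)$. Then
\[
\psi^*-\psi_{\rm det}\le\frac{\Lambda-1}{\Lambda+1}\,(\psi_{\rm full}-\psi_{\rm det}).
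\]
For each $\Lambda\ge1$ there is such a distribution, with $\psi_{\rm full}>\psi_{\rm det}$, for which equality holds and $p\equiv1/2$ is optimal.
\end{proposition}

All proofs are in Appendix~\ref{app:proofs}.

\section{Minimax Lower Bounds}\label{sec:lower}

Define
\[
\rho_1=\frac{2\beta}{3\beta+2q},\qquad\rho_2=\frac{2s}{2s+d},\qquad\rho=\min(\rho_1,\rho_2).
\]
Let $\cP_0\subset\cP$ consist of the randomized trials in which $X$ is uniform and $\pi_1\equiv1/2$.

\begin{theorem}\label{thm:lower}
There is $L_0=L_0(d,q,s,\beta)$ such that the following holds for $L\ge L_0$. There is $c>0$, and for every $\eta>0$ there is $c_\eta>0$, such that for all large $n$
\begin{align}
\inf_{\wh p}\sup_{\Pb\in\cP_0}\E\{\psi^*-\psi(\wh p)\}&\ge c\,n^{-\rho_1}+c_\eta\,n^{-\rho_2-\eta},\label{eq:lowreg}\\
\inf_{\wh\psi}\sup_{\Pb\in\cP_0}\E|\wh\psi-\psi^*|&\ge c\,n^{-1/2}+c_\eta\,n^{-\rho_1-\eta}+c_\eta\,n^{-\rho_2-\eta}.\label{eq:lowval}
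\end{align}
The infima are over all functions of the sample. The terms with exponent $\rho_1$ are also lower bounds over a subclass on which $m_0$, $m_1$, $f_{0,m}$ and $f_{1,m}$ are fixed and known.
\end{theorem}

The two exponents have different origins, which we describe informally.

The optimal lottery solves a first-order condition involving the outcome densities at $m_u(x)$. This point lies between the two medians, where the nuisance functions of \citet{lk2021} carry no information. A Lipschitz density can have a ripple there of height and width $b$. The ripple moves $p^*$ by order $b$, and ignoring it costs order $b^2$. Smoothness of $M$ allows it to change sign between cells of volume $b^{2q/\beta}$ in $v$, and each observation in a cell carries information of order $b^3$. Solving $nb^{3+2q/\beta}=1$ gives $b^2=n^{-\rho_1}$. The power $b^3$ is the one behind cube-root asymptotics \citep{kim1990}. For the optimal value, one might hope to remove the $b^2$ term by a higher-order bias correction. This fails because the ripple has curvature of the same order as $M$, so that every Taylor coefficient of the value in the ripple's amplitude has order $b^2$. We make this precise using moment-matching priors, following \citet{lepski1999} and \citet{cai2011}.

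For $\rho_2$ we combine a ripple with a small shift of the medians. Both oscillate in a covariate outside $V$, and each averages to zero given $V$. Their interaction does not average to zero, and it moves $p^*$ by order $b$. We put the shift at one frequency and the ripple at $K$ times that frequency, with a common random phase. The sign of the interaction then leaves all moments up to order $K$ unchanged. Hiding a relative phase in this way is familiar from multi-reference alignment \citep{bandeira2020}. An additional difficulty here is that $M$ must remain $\beta$-smooth for arbitrarily large $\beta$, which we arrange by staggering the grids.

\section{Policy Learning \& Estimation of the Optimal Value}\label{sec:est}

For $u\in[0,1]$ define the pseudo-outcome
\begin{equation}\label{eq:xi}
\xi_u(Z)=m_u(X)-\frac{u_A}{\pi_A(X)}\,\frac{\one\{Y\le m_u(X)\}-F_A(m_u(X)\mid X)}{f_{u,m}(X)}.
\end{equation}
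At $u\in\{0,1\}$ this is the uncentered influence function of \citet{lk2021}. We regress an estimate of $\xi_u$ on $V$, as they and \citet{kennedy2023} do for conditional effects, and maximize the fit over $u$. To estimate the value we add a second-order correction of the kind introduced by \citet{robins2008}; see also \citet{newey2018}.

\subsection{Construction of the Estimators}

We use three independent samples $D_1,D_2,D_3$ of size $n$, which affects only constants in the rates. Set
\[
\delta=(\log n/n)^{\rho_2/2},\qquad\varepsilon=(\log n/n)^{\rho_1/2}.
\]
Let $h_0$, $h_1$ and $H$ be the largest powers of two not exceeding $\delta^{1/s}$, $\delta^{4/(3s)}$ and $\varepsilon^{2/\beta}$. Let $\Pi_h$ be the $L_2(dx)$ projection onto functions that are polynomials of degree at most $\lceil\beta\rceil$ on each dyadic cube of side $h$ in $[0,1]^d$. Let $\cK_h(x,x')$ be its kernel.

\textbf{Step 1. Nuisance training.} On $D_1$ compute
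\[
N_a(y,x)=\Pb_n[\cK_{h_0}(x,X)\one\{A=a,Y\le y\}],\qquad\wh g_a(x)=\max\{N_a(\infty,x),1/(2L)\}.
\]
Obtain $\wh F_a$ from $N_a/\wh g_a$ by convolving in $y$ with the normal density of mean zero and variance $\delta$, and then applying $\Pi_{h_0}$ in $x$. Put $\wh\pi_a=\wh g_a/(\wh g_0+\wh g_1)$ and $\wh F_u=u_0\wh F_0+u_1\wh F_1$. Let $\wh m_u(x)$ be the root of $\wh F_u(\cdot\mid x)=1/2$ in $[-2,2]$, and let $\wh f_u(x)=\wh F_u'(\wh m_u(x)\mid x)$ estimate $f_{u,m}(x)$. Substituting these in \eqref{eq:xi} gives $\wh\xi_u$.

\textbf{Step 2. Policy learning.} For each $u\in\{0,1/n,\dots,1\}$, use $D_2$ to regress $\wh\xi_u(Z)$ on $V$. Fit a polynomial of degree $\lceil\beta\rceil$ by least squares on each dyadic cube of side $H$, and call the fit $\wh M(u,v)$. Let $\wh p(v)$ be the smallest grid point maximizing $\wh M(\cdot,v)$.

\textbf{Step 3. Policy evaluation.} Given a policy $p$, abbreviate $\wh m(x)=\wh m_{p(v)}(x)$, $p_1(x)=p(v)$, $p_0(x)=1-p(v)$ and $\omega(x)=\{\wh g_0(x)+\wh g_1(x)\}/\wh f_{p(v)}(x)^2$. Define the residuals
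\begin{align*}
e(y,Z)&=\big[\one\{Y\le y\}-\wh F_A(y\mid X)\big]/\wh g_A(X),\\
e_0(x,Z)&=p_A(x)\,e(\wh m(x),Z),\\
e_1(x,Z)&=p_A(x)\,\{e(\wh m(x)+\delta,Z)-e(\wh m(x),Z)\}/\delta,
\end{align*}
and put $\bar e_j(x,Z)=\cK_{h_1}(x,X)\,e_j(x,Z)$. Let
\begin{align*}
\cH(Z,Z')={}&\omega(X)\,e_0(X,Z)\,\bar e_1(X,Z')+\omega(X')\,\bar e_0(X',Z)\,e_1(X',Z')\\
&-\int\omega(x)\,\bar e_0(x,Z)\,\bar e_1(x,Z')\,dx.
\end{align*}
On $D_3$ compute
\begin{equation}\label{eq:psihat}
\wh\psi(p)=\Pb_n\{\wh\xi_{p(V)}(Z)\}+\frac1{n(n-1)}\sum_{i\ne j}\cH(Z_i,Z_j),
\end{equation}
and truncate the result to $[-2,2]$.

If a root or a least squares fit fails to exist uniquely, or a denominator vanishes, the procedure returns zero.

\subsection{Regret}

\begin{theorem}\label{thm:regret}
Under Assumption~\ref{as:model},
\[
\sup_{\Pb\in\cP}\E\{\psi^*-\psi(\wh p)\}\lesssim(\log n/n)^{\rho}.
\]
\end{theorem}

In this model the usual product bound on the bias of $\wh\xi_u$ is only $\delta^{3/2}$, which is larger than the rate $\delta^2$ we need. However, the leading bias term has derivative $O(\delta)$ in $u$. By condition (d), a perturbation with that slope costs only $O(\delta^2)$ in regret. Policy learning therefore needs no second-order correction.

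\subsection{ACME of the Optimal Policy}

\begin{theorem}\label{thm:value}
Under Assumption~\ref{as:model},
\[
\sup_{\Pb\in\cP}\E|\wh\psi(\wh p)-\psi^*|\lesssim n^{-1/2}+(\log n/n)^\rho.
\]
If $s>d/2$ and $\beta>2q$, then for each $\Pb\in\cP$
\[
\wh\psi(\wh p)-\psi^*=(\Pb_n-\Pb)\,\xi_{p^*(V)}(Z)+o_{\Pb}(n^{-1/2}).
\]
Hence $\sqrt n\{\wh\psi(\wh p)-\psi^*\}\leadsto N(0,\sigma^2)$, where, writing $m^*(X)=m_{p^*(V)}(X)$,
\[
\sigma^2=\E\Bigg[\sum_{a=0}^1\frac{p_a^*(X)^2\,F_a(m^*(X)\mid X)\{1-F_a(m^*(X)\mid X)\}}{\pi_a(X)\,f_{p^*(V),m}(X)^2}\Bigg]+\Var\{m^*(X)\}.
\]
\end{theorem}

When $p^*$ is deterministic, $\sigma^2$ is the efficiency bound of \citet{lk2021} for that policy. By the linear expansion, averaging over the three cyclic rotations of $(D_1,D_2,D_3)$ gives the same limit with $3n$ in place of $n$.

For $L\ge L_0$, Theorems~\ref{thm:lower}--\ref{thm:value} show that the minimax regret is $n^{-\rho+o(1)}$ and the minimax error for $\psi^*$ is $n^{-\min(\rho,1/2)+o(1)}$, over both $\cP$ and $\cP_0$. The same tools give a benchmark for deterministic regimes.

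\begin{corollary}\label{cor:det}
Assume (a)--(c) of Assumption~\ref{as:model}, and $\Pb(|\bar\gamma(V)|\le t)\le Lt$ for all $t>0$. Run Step 2 with $H\asymp(\log n/n)^{1/(2\beta+q)}$ and set $\wh p_{\rm det}(v)=\one\{\wh M(1,v)>\wh M(0,v)\}$. Then
\[
\E\{\psi_{\rm det}-\psi(\wh p_{\rm det})\}\lesssim(\log n/n)^{2\beta/(2\beta+q)}+(\log n/n)^{3s/(2s+d)}.
\]
If $s>d/2$, then also $\E|\wh\psi(\wh p_{\rm det})-\psi_{\rm det}|\lesssim n^{-1/2}$.
\end{corollary}

For example, take $d=2$, $q=1$ and $s=\beta=3/2$. The best deterministic regime can be learned with regret $(\log n/n)^{3/4}$, and its value can be estimated at the root-$n$ rate. For the optimal lottery, both minimax rates are $n^{-6/13+o(1)}$.

\section{Discussion}

Restricting the covariates available to a median regime changes both the form of the solution and its statistical difficulty. Thresholding the regressed median effect can lose a constant amount of value. Recovering that value requires the outcome densities between the two medians, and with Lipschitz densities the regret exponent stays below $2/3$ however smooth the dependence on covariates is. Whether the gain from a lottery is desirable is a separate question. An analyst who regards the first three policies of Table~\ref{tab:ex} as equivalent should use the convention in Remark~\ref{rem:coin}.

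Several questions remain. Our bounds match in the exponent only, so they do not settle root-$n$ estimation when $\rho=1/2$. Our estimators use the values of $s$, $\beta$ and $L$. We have not treated weaker margin conditions, smoother outcome densities, or covariate densities rougher than the outcome distributions.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs in Section~\ref{sec:compare}}

We first introduce a family of outcome laws that is also used for the lower bounds. Fix infinitely differentiable distribution functions $J_-$, $J_0$, $J_+$ of laws on $[-7,-6]$, $[-5,5]$, $[6,7]$, with $J_0(y)=1/2+y/8$ on $[-2,2]$. For $|c|<1$ and $|\mu|\le1$ let
\[
\Phi_{c,\mu}=\frac{1+c}{4}J_0+\Big\{\frac{3-c}{8}-\frac{(1+c)\mu}{32}\Big\}J_-+\Big\{\frac{3-c}{8}+\frac{(1+c)\mu}{32}\Big\}J_+.
\]
The weights sum to one, and those of $J_\pm$ are at least $3/16$. On $[-2,2]$ we have
\[
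\Phi_{c,\mu}(y)=\tfrac12+(1+c)(y-\mu)/32.
\]
If $F_1=\Phi_{\kappa,\tau}$ and $F_0=\Phi_{-\kappa,-\tau}$, solving a linear equation gives
\begin{equation}\label{eq:mobius}
m_u=\tau\,\frac{2u-1+\kappa}{1+\kappa(2u-1)},\qquad\partial_u^2m_u=-\frac{8\tau\kappa(1-\kappa^2)}{\{1+\kappa(2u-1)\}^3}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
Fix $x$ with $\gamma(x)>0$. The equation $F_u(m_u)=1/2$ reads
\[
(1-u)\int_{m_0}^{m_u}f_0=u\int_{m_u}^{m_1}f_1.
\]
Thus $(1-u)(m_u-m_0)\le\Lambda u(m_1-m_u)$, that is, $m_1-m_u\ge\gamma(1-u)/(1-u+\Lambda u)$. Exchanging the arms handles $\gamma(x)<0$. So for all $x$,
\[
\max(m_0,m_1)-m_u\ge\gamma_+\frac{1-u}{1-u+\Lambda u}+\gamma_-\frac{u}{u+\Lambda(1-u)}.
\]
By the Cauchy--Schwarz inequality, the two fractions sum to at least
\[
\{1+2(\Lambda-1)u(1-u)\}^{-1}\ge2/(1+\Lambda).
\]
Taking $u=p(V)$ and conditioning on $V$ gives
\[
\psi_{\rm full}-\psi(p)\ge\frac2{1+\Lambda}\,\E\min\{\E(\gamma_+\mid V),\E(\gamma_-\mid V)\}=\frac2{1+\Lambda}(\psi_{\rm full}-\psi_{\rm det}),
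\]
which is the stated bound.

For equality, let $X$ be uniform. In \eqref{eq:mobius} take $(\tau,\kappa)=\pm\big(\tfrac12,\tfrac{\Lambda-1}{\Lambda+1}\big)$, with the sign determined by whether $x_d<1/2$. The density ratio is $\Lambda$. Moreover $\psi_{\rm det}=0$, $\psi_{\rm full}=1/2$, and the fair coin has value $\tfrac12\cdot\tfrac{\Lambda-1}{\Lambda+1}$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:lower}}

Throughout this subsection $X$ is uniform and $\pi_1\equiv1/2$. Write $x=(x',w)$ with $w=x_d$. Since $q<d$, the vector $v$ is part of $x'$.

\paragraph{The base distribution.}
Fix smooth functions $\tau,\kappa:[0,1]\to[-1/2,1/2]$ that are odd about $w=1/2$. Require that $\tau\kappa\ge0$, that $\tau\kappa\not\equiv0$, and that $\tau=1/2$ and $\kappa=0$ on $[0,1/4]$. Let $\Pb_0$ be the law with
\[
F_1(\cdot\mid x)=\Phi_{\kappa(w),\tau(w)},\qquad F_0(\cdot\mid x)=\Phi_{-\kappa(w),-\tau(w)}.
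\]
Its conditional value $M^\circ(u)$ does not depend on $v$. By \eqref{eq:mobius}, $M^\circ$ is smooth, symmetric about $1/2$, and satisfies $(M^\circ)''\le-c_0$ for some $c_0>0$. Put $\lambda=-(M^\circ)''(1/2)$.

\paragraph{Perturbations.}
Fix a smooth, compactly supported $\phi$ with $\phi(t)=c_1e^t$ on $[-2,2]$. By rescaling $\phi$ we may assume that $0<c_1\le\lambda/100$ and $\|\phi''\|_\infty\le c_0/4$.

Call a pair of smooth functions $\zeta,\theta:[0,1]^d\to[-1,1]$ \emph{admissible} if both vanish for $w\ge1/4$ and $\int\zeta(x',w)\,dw=0$ for every $x'$. For small $b>0$, define $\Pb_{b,\zeta,\theta}$ by
\begin{equation}\label{eq:pert}
F_a(y\mid x)=\Phi_{(2a-1)\kappa(w),\ (2a-1)\tau(w)+b\zeta(x)}(y)-\frac{b^2}{32}\,\theta(x)\,\phi(y/b).
\end{equation}

For $|k|\le1/100$, let $T(k)$ be the maximizer and $\Upsilon(k)$ the maximum of the strictly concave function $ke^U-U^2/2$ on $|U|\le1$. Then $T=ke^T$, and both $T(k)$ and $\Upsilon(k)$ have the sign of $k$. By Lagrange inversion,
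\begin{equation}\label{eq:tree}
\Upsilon'(k)=e^{T(k)}=\sum_{j\ge0}(j+1)^{j-1}\frac{k^j}{j!}.
\end{equation}

\begin{lemma}\label{lem:local}
For all small $b$, the following hold uniformly over admissible pairs.
\begin{enumerate}
\item[(i)] $\Pb_{b,\zeta,\theta}$ is a distribution satisfying (b) and (d) of Assumption~\ref{as:model} with a fixed $L$, and $r(u,v)\ge c_0\{u-p^*(v)\}^2/4$. It satisfies (a) if $\|b\zeta\|_{C^s}+\|b^2\theta\|_{C^s}\lesssim1$ and $L$ is large enough.
\item[(ii)] There is a smooth function $\Gamma_b(t,\vartheta)$ on $\mathbb R\times[-1,1]$, not depending on $(\zeta,\theta)$, which is bounded together with each of its derivatives uniformly in $b$, such that
\begin{equation}\label{eq:Mpert}
M(\tfrac12+bU,v)=M^\circ(\tfrac12+bU)+b^2\,\E\{\Gamma_b(U+\zeta(X),\theta(X))\mid V=v\}.
\end{equation}
\item[(iii)] With $k(v)=(c_1/\lambda)\,\E\{\theta(X)e^{\zeta(X)}\mid V=v\}$,
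\[
p^*(v)=\tfrac12+b\{T(k(v))+O(b)\},\qquad\psi^*=M^\circ(\tfrac12)+\lambda b^2\Big\{\int\Upsilon(k(v))\,dv+O(b)\Big\}.
\]
\item[(iv)] $d\Pb_{b,\zeta,\theta}/d\Pb_0=1+\zeta(x)S_1(a,y)+\theta(x)S_2(y)$, where $S_1$ and $S_2$ are $O(b)$ and do not depend on $(\zeta,\theta)$. Under $\Pb_0$, given any $(x,a)$ with $w\le1/4$, they have mean zero and second moments $O(b^2)$ and $O(b^3)$ respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
Only the region $w\le1/4$ is perturbed. There the term $b\zeta$ moves mass $b\zeta/32$ from $J_-$ to $J_+$. The last term of \eqref{eq:pert} changes the density $1/32$ by $-b\theta\phi'(y/b)/32$. This change integrates to zero, is supported on an interval of length $O(b)$ around zero, and has bounded derivative. These facts give (iv), condition (b), and the claim about (a).

For $w\le1/4$, the median $y=m_u(x)$ solves
\[
y=u-\tfrac12+b\zeta+b^2\theta\phi(y/b).
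\]
Let $\Gamma_b(t,\vartheta)$ be the solution of $\Gamma=\vartheta\phi(t+b\Gamma)$, which is unique for small $b$ by contraction. With $u=1/2+bU$ we get
\[
m_u(x)=u-\tfrac12+b\zeta+b^2\Gamma_b(U+\zeta,\theta).
\]
Since $\zeta$ integrates to zero in $w$, this gives \eqref{eq:Mpert}. By the implicit function theorem, $\Gamma_b(t,\vartheta)$ is smooth jointly in $(b,t,\vartheta)$, including at $b=0$. It vanishes for $t$ outside the support of $\phi$. Hence $\Gamma_b(t,\vartheta)-\vartheta\phi(t)$ and each of its derivatives in $(t,\vartheta)$ are uniformly $O(b)$. This proves (ii).

Differentiating \eqref{eq:Mpert} twice gives $\partial_u^2M\le-c_0+c_0/4+O(b)\le-c_0/2$. So $r(u,v)\ge c_0\{u-p^*(v)\}^2/4$, which implies (d) and completes (i).

Finally, $|k(v)|\le e/400<1/100$. For $|U|\le1$,
\[
M(\tfrac12+bU,v)=M^\circ(\tfrac12)+\lambda b^2\{k(v)e^U-U^2/2+O(b)\},
\]
and the $U$-derivative of the last error term is also $O(b)$. The derivative of the expression in braces therefore vanishes within $O(b)$ of $T(k(v))$. By concavity this point is the global maximizer, and (iii) follows.
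\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove each term separately, for $\eta\le1$. Fix an integer $K\ge4/\eta$. We use the standard reduction to testing. Suppose that under two priors the laws of the sample have total variation distance tending to zero, and that with probability tending to one $\psi^*$ lies in two respective intervals at distance $\Delta$. An estimator with error below $\Delta/2$ would identify the prior. So the minimax absolute error is at least $\{1/4-o(1)\}\Delta$.

\emph{Part 1: ripples that vary with $v$.}
Fix smooth, compactly supported $B:(0,1)^q\to[0,1]$ and $B_0:(0,1/4)\to[0,1]$, with $B=1$ on some cube and $B_0\not\equiv0$. Extend both by zero. Let $1/H$ be a large integer and set $b=H^{\beta/2}$. Take $\zeta=0$ and
\[
\theta(x)=B_0(w)\sum_j\vartheta_jB(v/H-j),\qquad\vartheta_j\in[-1,1],
\]
where $j$ indexes the $H^{-q}$ cells of side $H$. Then $\|b^2\theta\|_{C^s}\lesssim b^2H^{-s}\le1$. By \eqref{eq:Mpert}, $M(u,v)-M^\circ(u)$ is $b^2=H^\beta$ times a function of $v/H$ with uniformly bounded derivatives of each order, so (c) holds. All these laws therefore lie in $\cP_0$ once $L$ is large enough.

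In the perturbed region the medians are $\pm1/2$, while the ripple is supported near zero. Thus $m_a$ and $f_{a,m}$ are the same as under $\Pb_0$. On cell $j$,
\[
k(v)=k_0\vartheta_jB(v/H-j),\qquad k_0=(c_1/\lambda)\int B_0>0.
\]

\emph{Part 2: the term $n^{-\rho_1}$ in \eqref{eq:lowreg}.}
Let $\vartheta_j\in\{-1,1\}$, and compare two sign vectors that differ only at $j$. Where $B(v/H-j)=1$, their optimal policies differ by at least a constant times $b$, by Lemma~\ref{lem:local}(iii). By (i), for any policy the two regrets incurred on cell $j$ sum to at least a constant times $b^2H^q$.

By (iv), the chi-squared divergence between the two laws is $O(H^qb^3)$. Choose $H\asymp n^{-2/(3\beta+2q)}$ so that $nH^qb^3$ is a sufficiently small constant. The two sample laws are then within $1/2$ in total variation, so the two expected regrets on cell $j$ also sum to at least a constant times $b^2H^q$. Summing over $j$ and averaging over sign vectors, as in Assouad's lemma, gives a lower bound of order $b^2\asymp n^{-\rho_1}$.

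\emph{Part 3: the term $n^{-\rho_1-\eta}$ in \eqref{eq:lowval}.}
Use the family of Part 1 with $H\asymp n^{-2(1+\eta)/(3\beta+2q)}$. Then $nH^qb^3\asymp n^{-\eta}$ and $H^{-q}\lesssim n^2$. By Lemma~\ref{lem:local}(iii),
\[
\psi^*=M^\circ(\tfrac12)+\lambda b^2\Big\{H^q\sum_jI(\vartheta_j)+O(b)\Big\},\qquad I(\vartheta)=\int\Upsilon(k_0\vartheta B(v))\,dv.
\]
By \eqref{eq:tree}, $I^{(K+1)}>0$ on $[0,1]$.

Let $\nu_+$ and $\nu_-$ put mass $2^{-K}\binom{K+1}{i}$ at $i/(K+1)$, for even and for odd $i\in\{0,\dots,K+1\}$ respectively. Both are probability measures, and integration against $\nu_+-\nu_-$ is a nonzero multiple of a finite difference of order $K+1$. So they share their first $K$ moments, while $\int I\,d\nu_+\ne\int I\,d\nu_-$.

Draw the $\vartheta_j$ independently from $\nu_+$, or independently from $\nu_-$. By Lemma~\ref{lem:local}(iv) and Lemma~\ref{lem:moments}, the total variation distance between the two mixtures is at most $C_Kn^{2-(K+1)\eta/2}\to0$. By Chebyshev's inequality, $H^q\sum_jI(\vartheta_j)$ converges in probability to $\int I\,d\nu_\pm$. The reduction to testing gives a lower bound of $c_Kb^2$, and $b^2\asymp n^{-(1+\eta)\rho_1}\ge n^{-\rho_1-\eta}$.

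\emph{Part 4: the terms $n^{-\rho_2-\eta}$.}
Let $h=n^{-(1+\eta)/(2s+d)}$ and $b=h^s$, so that $nh^db^2=n^{-\eta}$. Let $R$ be the largest integer with $2KhR^{d-1}\le1/4$. Then $R$ grows like $h^{-1/(d-1)}$, and $2KhR^{d-1}\to1/4$.

Place $R^{d-1}$ disjoint slabs $\{w_l\le w<w_l+2Kh\}$ in $\{w\le1/4\}$, indexed by $l\in\{0,\dots,R-1\}^{d-1}$. Divide slab $l$ into blocks by the staggered grid
\[
x'\in h\big(j+l/R+[0,1)^{d-1}\big),\qquad j\in\mathbb Z^{d-1}.
\]
Each block is a stack of $2K$ cubes of side $h$. Blocks that cross the boundary of $[0,1]^d$ are simply restricted to it.

Fix a smooth, nonzero, compactly supported $B:(0,1)^d\to[0,1]$. For $i=0,\dots,2K-1$, let $B_{lji}$ be its copy rescaled to cube $i$ of block $(l,j)$. Give the blocks independent phases $\varphi_{lj}$, uniform on $\{0,\dots,2K-1\}$. For a global sign $\sigma\in\{-1,1\}$ set
\[
\zeta=\sum_{l,j,i}\cos\{\pi(i+\varphi_{lj})/K\}\,B_{lji},\qquad\theta=\sigma\sum_{l,j,i}(-1)^{i+\varphi_{lj}}B_{lji}.
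\]
The cosines sum to zero over $i$, so the pair is admissible. The bumps have disjoint supports, so $\|b\zeta\|_{C^s}+\|b^2\theta\|_{C^s}\lesssim1$ with a constant that does not depend on $K$.

We next check (c) and compute $k(v)$. Let $\Psi$ be any smooth function on $[-1,1]^2$ with $\Psi(0,0)=0$. A phase only permutes the cubes within a block. Hence, for all phases,
\[
\int\Psi(\zeta,\theta)\,dw=h\sum_l\Xi(x'/h-l/R),
\]
where $\Xi$ is the smooth $\mathbb Z^{d-1}$-periodic function given on $[0,1)^{d-1}$ by
\[
\Xi(z)=\sum_{i=0}^{2K-1}\int_0^1\Psi\big(\cos(\pi i/K)B(z,t),\ \sigma(-1)^iB(z,t)\big)\,dt.
\]
Averaging over $l$ removes every Fourier coefficient of $\Xi$ outside $R\mathbb Z^{d-1}$. The coefficients decay faster than any power, and $R$ grows like a power of $1/h$. Therefore
\begin{equation}\label{eq:stagger}
\Big\|\int\Psi(\zeta,\theta)\,dw-hR^{d-1}\int_{[0,1)^{d-1}}\Xi\Big\|_{C^\beta}\to0,
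\end{equation}
where the norm is taken in $x'$. For fixed $K$, the convergence is uniform over any family of $\Psi$ whose derivatives of each order are uniformly bounded.

Apply \eqref{eq:stagger} with $\Psi(\zeta,\theta)=\Gamma_b(U+\zeta,\theta)$. By \eqref{eq:Mpert}, $\sup_u\|M(u,\cdot)-M^\circ(u)\|_{C^\beta}\to0$. So for large $n$ all these laws lie in $\cP_0$, with $L_0$ not depending on $K$.

Apply \eqref{eq:stagger} again with $\Psi(\zeta,\theta)=\theta e^\zeta$. Uniformly in $v$ and in the phases, $k(v)\to\sigma k_1$, where
\[
k_1=\frac{c_1}{4\lambda}\sum_{m\ge0}\frac{\int B^{m+1}}{m!}\cdot\frac1{2K}\sum_{i=0}^{2K-1}(-1)^i\cos^m(\pi i/K).
\]
The last average is the probability that a simple random walk is congruent to $K$ modulo $2K$ after $m$ steps. It is nonnegative, and positive for $m=K$. So $k_1>0$. By Lemma~\ref{lem:local}(iii), there is $c_K>0$ such that for large $n$
\begin{equation}\label{eq:sep}
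\sigma\{p^*(v)-\tfrac12\}\ge c_Kb\quad\text{for all }v,\qquad\sigma\{\psi^*-M^\circ(\tfrac12)\}\ge c_Kb^2.
\end{equation}

It remains to show that $\sigma$ cannot be detected. In a block with phase $\varphi$, the likelihood perturbation is linear in the coefficients $\cos\{\pi(i+\varphi)/K\}$ and $\sigma(-1)^{i+\varphi}$. Consider a product of at most $K$ of these coefficients. If it contains an even number of the second kind, it does not depend on $\sigma$. Otherwise it equals $\sigma(-1)^\varphi$ times a trigonometric polynomial in $\pi\varphi/K$ of degree at most $K-1$. Since $(-1)^\varphi$ has frequency $K$, no frequency in this product is a multiple of $2K$, and its mean over $\varphi$ is zero. So the moments up to order $K$ agree for $\sigma=\pm1$.

There are $O(h^{-d})=O(n^2)$ blocks. By Lemma~\ref{lem:local}(iv), each perturbation has second moment $O(Kh^db^2)=O(Kn^{-1-\eta})$. Lemma~\ref{lem:moments} shows that the total variation distance between the two mixtures tends to zero.

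The value bound follows from \eqref{eq:sep} and $b^2\ge n^{-\rho_2-\eta}$. For regret, guess $\sigma$ by the sign of $\int\wh p(v)\,dv-1/2$. Under one of the two priors the guess is wrong with probability at least $1/2-o(1)$. When it is wrong, Lemma~\ref{lem:local}(i), Jensen's inequality and \eqref{eq:sep} give
\[
\psi^*-\psi(\wh p)\ge\frac{c_0}4\Big(\int\wh p-\int p^*\Big)^2\ge\frac{c_0c_K^2}{4}\,b^2.
\]

\emph{Part 5: the term $n^{-1/2}$.}
In $\Pb_0$, replace $\Phi_{c,\mu}$ by $\Phi_{c,\mu+b}$ in both arms and at every $x$. Every $m_u(x)$ increases by $b$, so the law stays in $\cP_0$ and $\psi^*$ increases by $b$. The chi-squared divergence from $\Pb_0$ is $O(b^2)$. Le Cam's two-point bound, with $b$ a small multiple of $n^{-1/2}$, finishes the proof.
\end{proof}

\subsection{Proofs in Section~\ref{sec:est}}

We take $n$ large. All losses are bounded, so events of probability $O(1/n)$ do not affect any of the stated rates. We use the following standard facts. The kernel $\cK_h$ is symmetric, is $O(h^{-d})$, and vanishes unless its arguments lie in the same cube. Thus $\Pi_h$ is bounded in the supremum norm, and $\|\Pi_hG-G\|_\infty\lesssim h^s\|G\|_{C^s}$. We also use Landau's inequality $\|G'\|_\infty^2\le4\|G\|_\infty\|G''\|_\infty$ for functions on $\mathbb R$.

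Write $\Delta_u=F_u-\wh F_u$.

\begin{lemma}\label{lem:pilot}
Assume (a) and (b). There is an event $\cE$, determined by $D_1$ and of probability $1-O(1/n)$, on which the following hold uniformly in all arguments:
\begin{equation}\label{eq:pilot}
|\wh g_a-g_a|\lesssim\delta,\qquad|\Delta_u|\lesssim\delta,\qquad|\Delta_u'|\lesssim\delta^{1/2},\qquad|\Delta_u''|\lesssim1.
\end{equation}
On $\cE$, the root $\wh m_u$ is well defined, $|\wh m_u-m_u|\lesssim\delta$ and $\wh f_u\ge1/(2L)$. Both $\wh m_u$ and $\wh f_u$ have derivative $O(1)$ in $u$.
\end{lemma}

\begin{proof}
The mean of $N_a(y,\cdot)$ is $\Pi_{h_0}\{g_aF_a(y\mid\cdot)\}=g_aF_a(y\mid\cdot)+O(\delta)$. Since $\log n/(nh_0^d)\asymp\delta^2$, Bernstein's inequality bounds the deviation from the mean at fixed $(y,x)$ by $O(\delta)$, except with probability $n^{-10}$. On each cube the deviation is a polynomial of fixed degree in $x$, so its supremum is controlled by its values at a fixed number of points.

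Take a union bound over these points and over the marginal quantiles of $Y$ at levels $j/n$, with $y=\pm\infty$ at the ends. With probability $1-O(1/n)$, each interval between consecutive quantiles holds $O(\log n)$ observations. Within such an interval, $N_a$ and its mean change by $O(h_0^{-d}\log n/n)=O(\delta^2)$. Thus $\wh g_a-g_a$ and $N_a/\wh g_a-F_a$ are uniformly $O(\delta)$.

Since $|F_a''|\le L$, the convolution changes $F_a$ by at most $L\delta/2$. The projection changes it by $O(\delta)$. Both operations are bounded in the supremum norm, so $|\Delta_a|\lesssim\delta$. The second derivative of the normal density with variance $\delta$ has $L_1$ norm $O(1/\delta)$. Writing $N_a/\wh g_a=F_a+O(\delta)$, we get $|\wh F_a''|\lesssim L+\delta/\delta$. Landau's inequality completes \eqref{eq:pilot}.

It follows that $\wh F_u'\ge1/(2L)$ on $[-2,2]$. Together with $|m_u|\le1$ and $\wh F_u(m_u\mid x)=1/2+O(\delta)$, this gives a unique root within $O(\delta)$ of $m_u$. Finally,
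\[
\partial_u\wh m_u=-(\wh F_1-\wh F_0)/\wh f_u,\qquad\partial_u\wh f_u=\wh F_1'-\wh F_0'+\wh F_u''\,\partial_u\wh m_u,
\]
with the right sides evaluated at $\wh m_u$, and both are bounded.
\end{proof}

From now on we condition on $D_1$ and work on $\cE$.

\begin{lemma}\label{lem:bias}
Let $Q_u(x)=\Delta_u(\wh m_u(x)\mid x)\,\Delta_u'(\wh m_u(x)\mid x)/\wh f_u(x)^2$. Then, uniformly in $u$ and $x$,
\[
m_u(x)=\E\{\wh\xi_u(Z)\mid X=x\}+Q_u(x)+O(\delta^2),\qquad|Q_u|\lesssim\delta^{3/2},\qquad|\partial_uQ_u|\lesssim\delta.
\]
Moreover $|\wh\xi_u|\lesssim1$ and $\E\{(\wh\xi_u-\wh\xi_{u'})^2\mid X\}\lesssim|u-u'|$.
\end{lemma}

\begin{proof}
Suppress $x$, and evaluate all functions of $y$ at $\wh m_u$. Since $\pi_a/\wh\pi_a=1+O(\delta)$,
\[
\E(\wh\xi_u\mid X=x)=\wh m_u-\sum_au_a\frac{\pi_a}{\wh\pi_a}\frac{\Delta_a}{\wh f_u}=\wh m_u-\frac{\Delta_u}{\wh f_u}+O(\delta^2).
\]
Expanding $F_u(m_u)=1/2$ around $\wh m_u$ gives $0=\Delta_u+(\wh f_u+\Delta_u')(m_u-\wh m_u)+O(\delta^2)$. As $\Delta_u(\Delta_u')^2=O(\delta^2)$, we obtain
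\[
m_u-\wh m_u=-\Delta_u/\wh f_u+Q_u+O(\delta^2).
\]
This proves the expansion, and $|Q_u|\lesssim\delta^{3/2}$ follows from \eqref{eq:pilot}.

The total $u$-derivative of $\Delta_u(\wh m_u)$ is $\Delta_1-\Delta_0+\Delta_u'\partial_u\wh m_u=O(\delta^{1/2})$. Those of $\Delta_u'(\wh m_u)$ and $\wh f_u$ are $O(1)$. The product rule gives $|\partial_uQ_u|\lesssim\delta$.

Every ingredient of $\wh\xi_u$ is bounded, and all but the indicator are Lipschitz in $u$. The indicators at $u$ and $u'$ differ with conditional probability at most $L|\wh m_u-\wh m_{u'}|\lesssim|u-u'|$.
\end{proof}

\begin{lemma}\label{lem:incr}
Assume (a)--(c), and let $H$ be dyadic with $\ell:=\log n/(nH^q)\to0$. With probability $1-O(1/n)$, for all $v$ and all grid points $u,u'$,
\[
\big|(\wh M-M)(u,v)-(\wh M-M)(u',v)\big|\lesssim H^\beta+\delta^2+\min\{\delta|u-u'|,\delta^{3/2}\}+\sqrt{\ell\,|u-u'|}+\ell.
\]
\end{lemma}

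\begin{proof}
The density of $V$ is bounded above and below. On each cube, form the Gram matrix of the rescaled monomials and divide it by $nH^q$. By Bernstein's inequality applied to its entries, with probability $1-O(1/n)$ all these matrices have eigenvalues bounded above and below. Then $\wh M(u,v)=\sum_iw_i(v)\wh\xi_u(Z_i)$, with weights that depend only on the $V_i$. The weights reproduce polynomials of degree $\lceil\beta\rceil$, are $O(1/(nH^q))$, and vanish except for the $O(nH^q)$ observations in the cube containing $v$.

Condition on the $V_i$. By Lemma~\ref{lem:bias} and (c), the conditional mean of $\wh M(u,v)$ is
\[
M(u,v)-\sum_iw_i(v)\,\E\{Q_u(X)\mid V=V_i\}+O(H^\beta+\delta^2).
\]
The bounds on $Q_u$ give the first three terms of the lemma. The centered part of $\wh M(u,v)-\wh M(u',v)$ is a sum of independent terms of size $O(1/(nH^q))$, with total variance $O(|u-u'|/(nH^q))$. Bernstein's inequality gives the last two terms, except with probability $n^{-10}$. The centered part is a polynomial in $v$ on each cube. So a union bound over pairs of grid points, and over a fixed number of points per cube, completes the proof.
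\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Here $H^\beta\asymp\varepsilon^2$ and $\ell\asymp\varepsilon^3$, and $\sqrt{\varepsilon^3|u-u'|}\le\varepsilon|u-u'|+\varepsilon^2$. Put $t=\varepsilon+\delta$. The bound of Lemma~\ref{lem:incr} is then $O(t|u-u'|+t^2)$.

Take $u=\wh p(v)$, and let $u'$ be a grid point nearest to $p^*(v)$. We have $\wh M(u,v)\ge\wh M(u',v)$. Also $M$ is $L$-Lipschitz in $u$ by (b), and $1/n\le t^2$. Hence, for a constant $C$,
\[
r(\wh p(v),v)\le Ct\,|\wh p(v)-p^*(v)|+Ct^2.
\]
Doubling this inequality and rearranging gives
\[
r(\wh p(v),v)\le\sup_u\big\{2Ct\,|u-p^*(v)|-r(u,v)\big\}+2Ct^2.
\]
Integrate over $V$ and apply (d). With probability $1-O(1/n)$,
\[
\psi^*-\psi(\wh p)\le(4LC^2+2C)\,t^2\lesssim(\log n/n)^\rho.
\]
This proves the theorem. On the same event, a second application of (d) gives
\begin{equation}\label{eq:L1}
\int|\wh p-p^*|\,d\Pb\le\{\psi^*-\psi(\wh p)+Lt^2\}/t\lesssim t,
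\end{equation}
which we use below.
\end{proof}

\begin{lemma}\label{lem:eval}
Assume (a) and (b), and let $p$ be any policy determined by $(D_1,D_2)$. On $\cE$, the untruncated estimator \eqref{eq:psihat} satisfies
\[
\wh\psi(p)-\psi(p)=(\Pb_n-\Pb)\,\wh\xi_{p(V)}+R_n,\qquad\E(R_n^2\mid D_1,D_2)\lesssim\delta^4+\delta^{1/3}/n.
\]
\end{lemma}

\begin{proof}
Condition on $(D_1,D_2)$. Let $\mathbb U_n$ be the double sum in \eqref{eq:psihat}, including its normalization. By Lemma~\ref{lem:bias} and \eqref{eq:pilot},
\[
R_n=\mathbb U_n-\int\omega\,\Delta_{p(v)}\,\Delta_{p(v)}'\,dx+O(\delta^2),
\]
with functions of $y$ evaluated at $\wh m(x)$. We bound the bias and the variance of $\mathbb U_n$.

\emph{Bias.} Let $\nabla^0$ be the identity, and let $\nabla^1G(y)=\{G(y+\delta)-G(y)\}/\delta$. Put $\widetilde\Delta_a=\Delta_ag_a/\wh g_a$. For $j=0,1$ define
\[
\mu_j(x)=\sum_ap_a(x)\,(\nabla^j\widetilde\Delta_a)(\wh m(x)\mid x),\qquad\bar\mu_j(x)=\sum_ap_a(x)\,(\nabla^j\Pi_{h_1}\widetilde\Delta_a)(\wh m(x)\mid x).
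\]
The projection acts in the covariate at fixed $y$, before $y=\wh m(x)$ is substituted. No smoothness of $p$ or $\wh m$ is therefore needed.

We have $\E\bar e_j(x,Z)=\bar\mu_j(x)$, and $\E\{G(X)e_j(X,Z)\}=\int G\mu_j\,dx$ for bounded $G$. So
\[
\E\cH=\int\omega\,(\mu_0\bar\mu_1+\bar\mu_0\mu_1-\bar\mu_0\bar\mu_1)\,dx=\int\omega\,\{\mu_0\mu_1-(\mu_0-\bar\mu_0)(\mu_1-\bar\mu_1)\}\,dx.
\]
By \eqref{eq:pilot}, $\mu_0$ and $\bar\mu_0$ are $O(\delta)$, while $\mu_1$ and $\bar\mu_1$ are $O(\delta^{1/2})$. Replacing $\widetilde\Delta_a$ by $\Delta_a$ changes them by $O(\delta^2)$ and $O(\delta^{3/2})$ respectively, and so changes $\E\cH$ by $O(\delta^{5/2})$. Make this replacement.

Since $\nabla^1\Delta_a=\Delta_a'+O(\delta)$, we now have $\mu_0\mu_1=\Delta_{p(v)}\Delta_{p(v)}'+O(\delta^2)$. The dyadic spaces are nested, so $\Pi_{h_1}\wh F_a=\wh F_a$ and
\[
\Delta_a-\Pi_{h_1}\Delta_a=F_a-\Pi_{h_1}F_a.
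\]
This function is $O(h_1^s)=O(\delta^{4/3})$ and has bounded second derivative in $y$. By Landau's inequality its first derivative is $O(\delta^{2/3})$. Thus $(\mu_0-\bar\mu_0)(\mu_1-\bar\mu_1)=O(\delta^2)$, and $\E R_n=O(\delta^2)$.

\emph{Variance.} Uniformly in $x$, we have $|e_0|\lesssim1$, $|e_1|\lesssim1/\delta$ and $\E\{|e_1(x,Z)|\mid X\}\lesssim1$. Combine these with the bounds on $\mu_j$, $\bar\mu_j$ and $\cK_{h_1}$, term by term in $\cH$.
\begin{itemize}
\item $\E(\cH\mid Z)$ is $O(\delta^{1/2})$, so its second moment is $O(\delta)$.
\item $\E(\cH\mid Z')$ is $O(1)$ and has $L_1$ norm $O(\delta)$, so its second moment is $O(\delta)$.
\item $\cH$ is $O(h_1^{-d}/\delta)$ and has $L_1$ norm $O(1)$, so its second moment is $O(h_1^{-d}/\delta)$.
\end{itemize}
The Hoeffding decomposition gives $\Var(\mathbb U_n)\lesssim\delta/n+1/(n^2h_1^d\delta)$. Put $\alpha=d/s$. Then $1/n\le\delta^{2+\alpha}$ and $h_1^{-d}\asymp\delta^{-4\alpha/3}$, so
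\[
\frac1{n^2h_1^d\delta}\lesssim\frac{\delta^{1-\alpha/3}}n\le\delta^{3+2\alpha/3}.
\]
If $\alpha\le2$, the middle expression is at most $\delta^{1/3}/n$. If $\alpha>2$, the last is at most $\delta^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Before truncation,
\[
\wh\psi(\wh p)-\psi^*=(\Pb_n-\Pb)\,\wh\xi_{\wh p(V)}+R_n-\{\psi^*-\psi(\wh p)\}.
\]
The first term has conditional variance $O(1/n)$. Lemma~\ref{lem:eval} and Theorem~\ref{thm:regret} bound the other two. Truncation cannot increase the error, because $|\psi^*|\le1$. This gives the risk bound.

If $s>d/2$ and $\beta>2q$, then $\rho>1/2$. The last two terms are then $o_\Pb(n^{-1/2})$, and the truncation is inactive with probability tending to one. By Lemma~\ref{lem:bias} and \eqref{eq:L1}, $\|\wh\xi_{\wh p(V)}-\wh\xi_{p^*(V)}\|^2=O_\Pb(\varepsilon+\delta)$. By Lemma~\ref{lem:pilot}, $\|\wh\xi_{p^*(V)}-\xi_{p^*(V)}\|^2=O_\Pb(\delta)$. Chebyshev's inequality, conditionally on $(D_1,D_2)$, gives
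\[
(\Pb_n-\Pb)(\wh\xi_{\wh p(V)}-\xi_{p^*(V)})=o_\Pb(n^{-1/2}).
\]
The expansion and the normal limit follow. The second term of \eqref{eq:xi} has mean zero given $(X,A)$, so the law of total variance gives the formula for $\sigma^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:det}]
Apply Lemma~\ref{lem:incr} with $(u,u')=(1,0)$. With probability $1-O(1/n)$,
\[
\sup_v|\wh M(1,v)-\wh M(0,v)-\bar\gamma(v)|\le t:=C\{(\log n/n)^{\beta/(2\beta+q)}+\delta^{3/2}\}.
\]
A wrong decision requires $|\bar\gamma(v)|\le t$ and costs $|\bar\gamma(v)|$. So $\psi_{\rm det}-\psi(\wh p_{\rm det})\le Lt^2$. If $s>d/2$, then $\beta\ge s>q/2$, and both $t^2$ and $\delta^2$ are $o(n^{-1/2})$. Lemma~\ref{lem:eval} gives the last claim.
\end{proof}

\section{Auxiliary Lemma}

The following is a version of the usual moment-matching bound, stated for a fixed sample size.

\begin{lemma}\label{lem:moments}
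Let $\mathcal Z_1,\dots,\mathcal Z_N$ be disjoint sets, and let $K\ge1$. For each sign, let $\ell_1^\pm,\dots,\ell_N^\pm$ be independent random functions, each with finitely many possible values. Suppose that every realization $\ell$ of $\ell_j^\pm$ vanishes outside $\mathcal Z_j$ and satisfies $\ell\ge-1$, $\Pb_0\ell=0$ and $n\,\Pb_0\ell^2\le\chi\le1$. Suppose also that
\[
\E\prod_{i=1}^k\ell_j^+(z_i)=\E\prod_{i=1}^k\ell_j^-(z_i)\qquad\text{for all }j,\ k\le K\text{ and }z_1,\dots,z_k.
\]
Let $\mathbb Q_\pm$ be the marginal law of $n$ observations that, given the $\ell_j^\pm$, are independent with density $1+\sum_j\ell_j^\pm$ relative to $\Pb_0$. Then $\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le N\chi^{(K+1)/2}$.
\end{lemma}

\begin{proof}
Change the signs one index at a time. By the triangle inequality and convexity of total variation, it suffices to bound the effect of changing index $j$ with the other functions held fixed.

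Let $\Pb'$ have density $1+\sum_{j'\ne j}\ell_{j'}$ relative to $\Pb_0$. It agrees with $\Pb_0$ on $\mathcal Z_j$. So one observation has density $1+\ell_j$ relative to $\Pb'$, with $\Pb'\ell_j=0$ and $\Pb'\ell_j^2\le\chi/n$. Expand
\[
\prod_{i=1}^n\{1+\ell_j(Z_i)\}=\sum_{S\subseteq\{1,\dots,n\}}\ \prod_{i\in S}\ell_j(Z_i).
\]
The terms with $|S|\le K$ have the same prior mean under both signs. The terms are orthogonal under $(\Pb')^n$, so the sum of the remaining ones has squared $L_2$ norm at most
\[
\sum_{k>K}\binom nk(\chi/n)^k\le\chi^{K+1}\sum_{k\ge2}\frac1{k!}\le\chi^{K+1}.
\]
The two mixture densities thus differ by at most $2\chi^{(K+1)/2}$ in $L_1$. Summing over $j$ completes the proof.
\end{proof}

\end{document}
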